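\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf An Exact Stabilizability Criterion for Stochastic Linear Quadratic Controls with Log-Lipschitz Path-Dependent Recursive Weights}
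\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study an infinite horizon stochastic linear quadratic (LQ, for short) problem with constant system matrices, a positive definite running cost, and a recursive cost functional whose weight may depend on the whole Brownian path. The logarithm of the weight is assumed to have linearly bounded local increments and to be asymptotically Lipschitz in the path for the supremum norm. We prove that the optimal cost is bounded, uniformly in the initial time and the past, if and only if $a(p)+H(p)<0$ for all $p$. Here $H$ depends only on the system and is given by Lyapunov inequalities, while $a$ depends only on the weight and is given by a deterministic optimization over paths. When the criterion holds, a feedback switching among finitely many constant gains is exponentially stabilizing. For weights in this class, the frozen-coefficient test is sufficient without slow variation. For homogeneous Markovian weights, the criterion is a Hamilton--Jacobi inequality in the viscosity sense. An example shows that the Lipschitz assumption cannot be dropped. For globally Lipschitz log-weights, under a nondegeneracy condition on the system, we also characterize finiteness of the cost, with an exponential margin, at a single initial pair.

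\medskip
\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, weighted $L^2$-stabilizability, Lyapunov inequality, Hamilton--Jacobi inequality.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 93E15, 49N10, 49L25.

\section{Introduction}

Let $\Omega$ be the space of continuous paths $\om:[0,\infty)\to\R^d$ with $\om(0)=0$. It carries the Wiener measure $\mathbb P$, the coordinate process $W$, and the completed filtration $\{\mathcal F_s\}$. Put $\|\om\|_r=\max_{[0,r]}|\om|$. Consider the state equation
\begin{equation}\label{state}
dX=(AX+Bu)\,ds+\sum_{k=1}^d(C_kX+D_ku)\,dW_k,\qquad X(0)=x.
\end{equation}
A control $u(\cdot)$ is a progressively measurable process whose paths are locally square integrable. The running cost is $f(x,u)=\la Qx,x\ra+2\la Sx,u\ra+\la Ru,u\ra$. We assume the following.

\medskip
{\bf(H1)} The matrices $A,C_k\in\R^{n\times n}$ and $B,D_k\in\R^{n\times m}$ are constant, and $f$ is a positive definite quadratic form on $\R^{n+m}$.
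\medskip

A linear recursive cost is defined by the backward stochastic differential equation (BSDE, for short)
\[
d\widehat Y=[E\widehat Y+F\cdot\widehat Z-f(X,u)]\,ds+\widehat Z\cdot dW,\qquad s\ge0.
\]
The solution used as the cost is $\widehat Y(t)=\E\big[\int_t^\infty\frac{\mu(s)}{\mu(t)}f\,ds\mid\mathcal F_t\big]$, with the weight
\begin{equation}\label{mu}
\mu(s)=\exp\Big(-\int_0^s\big(E+\tfrac12|F|^2\big)dr-\int_0^sF\cdot dW\Big).
\end{equation}
We take the weight as the datum and write $\mu(s)=e^{\phi(s,W)}$. The function $\phi:[0,\infty)\times\Omega\to\R$ is Borel, and $\phi(s,\om)$ depends only on $\om|_{[0,s]}$. Let $\om\otimes_t\g$ be the path that follows $\om$ up to time $t$ and then has the increments of $\g\in\Omega$. Set
\[
\phi^{t,\om}(r,\g)=\phi(t+r,\om\otimes_t\g)-\phi(t,\om).
\]
Since \eqref{state} is autonomous, the cost at time $t$, given the past $\om$ and the state $x$, can be written as
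\begin{equation}\label{J}
J(t,\om,x;u(\cdot))=\E\int_0^\infty e^{\phi^{t,\om}(r,W)}f(X(r),u(r))\,dr\in[0,\infty].
\end{equation}
Our hypothesis on the weight is the following.

\medskip
{\bf(H2)} There are constants $L_0,L>0$ with these two properties.

(a) $|\phi^{t,\om}(r,\g)|\le L_0(1+\|\g\|_r)$ for all $t,\om,\g$ and $r\le1$.

(b) For each $T>0$ there is a $t_T$ such that, for $t\ge t_T$, $\om\in\Omega$ and $r,\|\g\|_r,\|\g'\|_r\le T$,
\[
|\phi^{t,\om}(r,\g)-\phi^{t,\om}(r,\g')|\le L(1+\|\g-\g'\|_r).
\]

Condition (b) holds, in particular, if
\begin{equation}\label{global}
|\phi(s,\om)-\phi(s,\om')|\le L(1+\|\om-\om'\|_s),\qquad s\ge0,\quad\om,\om'\in\Omega.
\end{equation}
Thus (H2) covers constant $(E,F)$, and every $\phi$ that is a Lipschitz function of time, the current value of $W$ and its running maxima. The weights satisfying (a) and \eqref{global} are closed under sums, products, powers, maxima and minima. Hypothesis (H2) also covers adapted coefficients that vary more and more slowly (Example \ref{slow}). It does not, in general, cover periodic or stationary coefficients.

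Recursive costs go back to Duffie--Epstein \cite{DE}. Peng \cite{Peng} studied their optimal control, and Yong \cite{Yong} considered LQ problems under a generalized expectation. Li--Yong \cite{LY1} treated linear recursive costs in a finite horizon, and Ma--Liu--Meng \cite{MLM} allowed random coefficients and jumps. The closest work, and our starting point, is Li--Yong \cite{LY2}. For constant $(E,F)$ and $d=1$, they introduced weighted $L^2$-stabilizability, characterized it by a Lyapunov inequality, and reduced the infinite horizon problem to a classical one.

When $(E,F)$ is random, that reduction produces a system with random coefficients. For such systems, stabilizability is a hypothesis of the Riccati theory (see Guatteri--Tessitore \cite{GT} and Lin--Touzi \cite{LT}), or is characterized through another BSDE (see Wu--Zhang \cite{WZ}, for random periodic coefficients). This leaves a basic question: for which weights can a given system be stabilized, and can this be read from its matrices?

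In this paper we answer the question for all systems satisfying (H1) and all weights satisfying (H2), with stabilizability understood uniformly in $(t,\om)$. Let $H(p)$ be the critical discount rate of the system for the weight $e^{p\cdot W}$. Let $a(p)$ be the growth rate of $\mu e^{-p\cdot W}$ along the most favorable path, started from the least favorable past. Theorem \ref{main} states that the critical discount rate for $\mu$ is
\begin{equation}\label{formula}
\Lambda=\max_{p\in\R^d}\,[a(p)+H(p)].
\end{equation}
So the test of \cite{LY2}, applied to a family of constant pairs determined by the weight alone, is necessary and sufficient for the general weight. The formula resembles Varadhan's lemma \cite{Var}. However, the control reacts to the noise, so $H$ need not be convex and need not be the transform of any rate function.

Necessity is proved with a dual linear system built from a semidefinite alternative of the kind used by Ait Rami--Zhou \cite{AZ}. For sufficiency we adapt the method of control with a guide of Krasovskii--Subbotin \cite{KS}. In our setting the guide is a fictitious noise path, and its deviation from $W$ selects the feedback gain. The definition of $a$ is modeled on Subbotin's minimax solutions \cite{Sub}; see \cite{GLP} for their path-dependent version. The deviation is estimated by a pathwise maximal inequality in the spirit of \cite{ABPST,BS}.

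\section{Exponential Weights and Their Dual Systems}

Below, $M$ is a generic constant. We write $\Sy^n$, $\Sy^n_+$ and $\Sy^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices. For $z=(x,u)$, let $b(z)=Ax+Bu$ and $\si_k(z)=C_kx+D_ku$. For $P\in\Sy^n$, $p\in\R^d$ and $h\in\R$, define the quadratic form
\[
q_{P,p,h}(z)=2\la Px,b(z)\ra+\sum_k\la P\si_k(z),\si_k(z)\ra+2\sum_kp_k\la Px,\si_k(z)\ra+\big(\tfrac12|p|^2-h\big)\la Px,x\ra.
\]
By It\^o's formula, the drift of $e^{p\cdot W(s)-hs}\la PX,X\ra$ is $e^{p\cdot W(s)-hs}q_{P,p,h}(X,u)$. Consider the {\it Lyapunov inequality}
\begin{equation}\label{I}
q_{P,p,h}(x,\Theta x)<0\quad(x\ne0),\qquad\text{for some }P\in\Sy^n_{++},\ \Theta\in\R^{m\times n}.
\end{equation}
For $d=1$, $p=-F$ and $h=E+\frac12|F|^2$, this is the test of \cite{LY2} for the constant pair $(E,F)$. Define
\[
H(p)=\inf\{h\in\R\mid\eqref{I}\text{ holds}\}\in[-\infty,\infty).
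\]
For fixed $(P,\Theta)$, inequality \eqref{I} is open in $(p,h)$. Hence $H$ is upper semicontinuous, and \eqref{I} holds exactly when $h>H(p)$. In that case the feedback $u=\Theta X$ gives
\begin{equation}\label{decay}
\E\big[e^{p\cdot W(r)}|X(r)|^2\big]\le|P|\,|P^{-1}|\,e^{hr}|x|^2,\qquad r\ge0.
\end{equation}
The first lemma is a standard alternative.

\begin{lemma}\label{alt}
If $h\le H(p)$, then
\begin{equation}\label{II}
q_{P,p,h}\ge0\text{ on }\R^{n+m},\qquad\text{for some }P\in\Sy^n_+\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
Identify quadratic forms with matrices. Define the linear map $\mathcal M:\Sy^{n+m}\to\Sy^n$ by $\tr(P\mathcal M(\Sigma))=\tr(q_{P,p,h}\Sigma)$ for all $P$. Suppose that $\mathcal M(\Sigma)<0$ for some $\Sigma>0$. With $\Theta=\Sigma_{21}\Sigma_{11}^{-1}$,
\[
\Sigma=\begin{pmatrix}I\\\Theta\end{pmatrix}\Sigma_{11}\begin{pmatrix}I\\\Theta\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Sigma'\end{pmatrix},\qquad\Sigma'\ge0.
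\]
The image of the last term under $\mathcal M$ is $\sum_kD_k\Sigma'D_k^\top\ge0$. So $\Sigma_{11}$ solves the strict inequality adjoint to \eqref{I} for this $\Theta$. A stochastic Lyapunov inequality and its adjoint are simultaneously solvable by positive definite matrices \cite{AZ}. Thus \eqref{I} holds, contrary to $h\le H(p)$.

Consequently, the convex cone $\mathcal M(\Sy^{n+m}_{++})$ misses the open cone $-\Sy^n_{++}$. Separation gives $P\in\Sy^n_+\setminus\{0\}$ with $\tr(q_{P,p,h}\Sigma)\ge0$ for all $\Sigma>0$. This is \eqref{II}.
\end{proof}

\begin{lemma}\label{dual}
Let $P$ satisfy \eqref{II}, and let $\mathcal R$ be its range. There are linear maps $\beta,\zeta_k:\mathcal R\to\mathcal R$ such that the solution of
\begin{equation}\label{Y}
dY=\beta Y\,ds+\sum_k\zeta_kY\,dW_k,\qquad Y(0)=y\in\mathcal R,
\end{equation}
has the following properties.

{\rm(i)} For every state-control pair, $\la X,Y\ra$ is a local martingale.

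{\rm(ii)} For every bounded set of $p'\in\R^d$ there is a $K$ such that, on this set,
\[
\E\big[e^{-p'\cdot W(r)}|Y(r)|^2\big]\le Me^{(-h+K|p'-p|)r}|y|^2,\qquad r\ge0.
\]
\end{lemma}

\begin{proof}
Write $q=q_{P,p,h}$. For $y\in\mathcal R$, the nonnegative form $q$ attains its minimum on $\{(x,u)\mid Px=y\}$. Choose a minimizer $\bar z=(\bar x,\bar u)$ depending linearly on $y$, and set
\[
\zeta_ky=P\si_k(\bar z)+p_ky.
\]
The polar form $q(\bar z,z)$ vanishes for $z\in\ker P\times\R^m$. For these $z$ it equals $\la y,b(z)\ra+\sum_k\la\zeta_ky,\si_k(z)\ra$. Hence there is a unique $\beta y\in\mathcal R$ with
\begin{equation}\label{pair}
\la y,b(z)\ra+\sum_k\la\zeta_ky,\si_k(z)\ra+\la\beta y,x\ra=0,\qquad z=(x,u)\in\R^{n+m}.
\end{equation}
This proves (i).

Let $P^\dagger$ be the inverse of $P$ on $\mathcal R$. The drift of $e^{-p\cdot W+hs}\la P^\dagger Y,Y\ra$ is $e^{-p\cdot W+hs}\widehat q(Y)$, where
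\[
\widehat q(y)=2\la P^\dagger y,\beta y\ra+\sum_k\la P^\dagger\zeta_ky,\zeta_ky\ra-2\sum_kp_k\la P^\dagger y,\zeta_ky\ra+\big(\tfrac12|p|^2+h\big)\la P^\dagger y,y\ra.
\]
We have $\la P^\dagger y,y'\ra=\la\bar x,y'\ra$ for $y'\in\mathcal R$. Eliminate $\la\bar x,\beta y\ra$ by \eqref{pair} with $z=\bar z$, and insert the definition of $\zeta_ky$. The result is $\widehat q(y)=-q(\bar z)\le0$. Replacing $p$ by $p'$ in the formula for $\widehat q$, with $\beta$ and $\zeta_k$ fixed, changes it by at most $K|p'-p|\la P^\dagger y,y\ra$. This proves (ii).
\end{proof}

We will use the dual system as follows. Let $\chi$ be progressively measurable, with $\sup_{r\le T}|\chi(r)|\le M_T(1+\|W\|_T)$ for every $T$. Suppose that $\E\int_0^Te^\chi f(X,u)\,dr<\infty$ for every $T$. The quadratic variation of $\la X,Y\ra$ on $[0,T]$ is at most
\[
M\sup_{r\le T}\big(e^{-\chi}|Y|^2\big)\int_0^Te^\chi f(X,u)\,dr.
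\]
Its square root is integrable by the Cauchy--Schwarz inequality, so $\la X,Y\ra$ is a martingale. Thus, for every bounded stopping time $\tau$,
\begin{equation}\label{CS}
\la x,y\ra^2\le\E\big[e^{\chi(\tau)}|X(\tau)|^2\big]\,\E\big[e^{-\chi(\tau)}|Y(\tau)|^2\big].
\end{equation}

\begin{corollary}\label{cont}
Either $H\equiv-\infty$, or $H$ is real-valued and continuous. In the latter case, for each $p$ and each bounded set there is a $K$ such that $H(p')\ge H(p)-K|p'-p|$ for all $p'$ in that set.
\end{corollary}

\begin{proof}
Let \eqref{II} hold at $(p,h)$, and take $x=y\ne0$ in $\mathcal R$. Apply \eqref{CS} with $\chi=p'\cdot W$ and a feedback satisfying \eqref{I} at $(p',h')$. Let $\tau=r\to\infty$. Then \eqref{decay} and Lemma \ref{dual}(ii) give $h'\ge h-K|p'-p|$. Hence $H(p')\ge h-K|p'-p|$. If $H(p)>-\infty$, Lemma \ref{alt} allows $h=H(p)$. The conclusions follow, since $H$ is upper semicontinuous.
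\end{proof}

\section{Weighted $L^2$-Stabilizability for General Weights}

\begin{definition}
System \eqref{state} is {\it weighted $L^2$-stabilizable for $\mu$} if there is a constant $M$ such that
\[
\inf_{u(\cdot)}J(t,\om,x;u(\cdot))\le M|x|^2,\qquad(t,\om,x)\in[0,\infty)\times\Omega\times\R^n.
\]
\end{definition}

A uniform bound of this type is the usual finite cost condition for random coefficients \cite{GT}. For constant $(E,F)$ the cost does not depend on $(t,\om)$, and one recovers the notion of \cite{LY2}. A single initial pair is considered in Section 6.

Let $\Lip_K$ be the set of $K$-Lipschitz paths in $\Omega$. Define
\begin{equation}\label{a}
\alpha_K(T,p)=\limsup_{t\to\infty}\ \sup_{\om\in\Omega}\ \inf_{\g\in\Lip_K}\big[\phi^{t,\om}(T,\g)-p\cdot\g(T)\big],\qquad a(p)=\inf_{K,T>0}\frac{\alpha_K(T,p)}T.
\end{equation}
Neither the system nor the Wiener measure enters this definition.

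\begin{lemma}\label{aprop}
Let {\rm(H2)} hold. Then $a:\R^d\to[-\infty,\infty)$ is upper semicontinuous, and $a(p)=-\infty$ for $|p|>L$. Moreover,
\[
a(p)=\inf_K\lim_{T\to\infty}\frac{\alpha_K(T,p)}T.
\]
\end{lemma}

\begin{proof}
The increments of $\phi$ add up along concatenated paths. Hence (H2)(a) gives
\begin{equation}\label{crude}
|\phi^{t,\om}(r,\g)|\le L_0(1+r)(1+2\|\g\|_r),
\end{equation}
and $\alpha_K(\cdot,p)$ is locally bounded and subadditive. By Fekete's lemma, $\alpha_K(T,p)/T$ converges to its infimum. Each $\alpha_K(T,\cdot)$ is $KT$-Lipschitz, so $a$ is upper semicontinuous. Finally, compare $\g(r)=Krp/|p|$ with the zero path in (H2)(b). This gives $\alpha_K(1,p)\le L_0+L+K(L-|p|)$, which tends to $-\infty$ as $K\to\infty$ if $|p|>L$.
\end{proof}

In particular, the maximum in \eqref{formula} is attained. We can now state the main result.

\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold. The following are equivalent.

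{\rm(i)} System \eqref{state} is weighted $L^2$-stabilizable for $\mu$.

{\rm(ii)} There are $\ell,\e,M>0$ and a Borel nonanticipative gain $\Theta(s,\om)$, which takes finitely many values and is constant in $s$ on each interval $[j\ell,(j+1)\ell)$, with the following property. For all $(t,\om,x)$, the feedback $u(r)=\Theta(t+r,\om\otimes_tW)X(r)$ gives
\[
\E\big[e^{\phi^{t,\om}(r,W)}|X(r)|^2\big]\le Me^{-\e r}|x|^2,\qquad r\ge0.
\]

{\rm(iii)} $a(p)+H(p)<0$ for every $p\in\R^d$. Equivalently, whenever $a(p)>-\infty$, the Lyapunov inequality \eqref{I} holds for the constant pair $F=-p$, $E=-a(p)-\frac12|p|^2$.

\smallskip
Consequently, the system is weighted $L^2$-stabilizable for $e^{-\lambda s}\mu(s)$ if and only if $\lambda>\Lambda$, where $\Lambda$ is given by \eqref{formula}.
\end{theorem}

For constant $(E,F)$ we have $a(-F)=-E-\frac12|F|^2$, and $a=-\infty$ elsewhere. In that case (iii) is the criterion of \cite{LY2}.

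\begin{corollary}
Under {\rm(H1)--(H2)} and {\rm(iii)}, the functional \eqref{J} has a unique minimizer for every $(t,\om,x)$. The minimum equals $\la P(t,\om)x,x\ra$ for a bounded function $P$ with values in $\Sy^n_+$.
\end{corollary}

\begin{proof}
The state-control pairs of finite cost starting from $x$ form a nonempty affine subspace of the Hilbert space whose squared norm is \eqref{J}. By \eqref{crude}, convergence in this norm implies convergence of the controls in $L^2(0,T)$ in probability, and hence convergence of the states. So the subspace is closed. Its element of least norm is unique and depends linearly on $x$. The bound is (i).
\end{proof}

\section{Equivalence}

This section proves Theorem \ref{main}. Clearly (ii) implies (i). The last assertion follows because multiplying $\mu$ by $e^{-\lambda s}$ subtracts $\lambda$ from $a$.

\begin{proof}[Proof that {\rm(i)} implies {\rm(iii)}]
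Fix $p$ with $h=H(p)>-\infty$. Let $Y$ be the dual process given by Lemmas \ref{alt} and \ref{dual}, with $|y|=1$. Let $\ell>1$; it will be chosen below. The open sets
\[
\mathcal G_K=\{\g\in\Omega\mid\|\g-\g'\|_\ell<1\text{ for some }\g'\in\Lip_K\}
\]
increase to $\Omega$ as $K\to\infty$. By \eqref{crude} and dominated convergence, there is a $K=K(\ell)$ such that, for all $(t,\om)$,
\begin{equation}\label{tail}
\E\Big[\sup_{r\le\ell}e^{-\phi^{t,\om}(r,W)}|Y(r)|^2;\ W\notin\mathcal G_K\Big]\le1.
\end{equation}
Put $T=(K+1)\ell+1$. We claim that, if $\ell$ is large enough, then for every $t\ge t_T$ and every $\om$ there are $r\in[1,\ell]$ and $\g\in\Lip_K$ with
\begin{equation}\label{drop}
\phi^{t,\om}(r,\g)-p\cdot\g(r)+hr\le-1.
\end{equation}
Suppose that this fails at some $(t,\om)$. By (H2)(b), on $\{W\in\mathcal G_K\}$ we have
\[
-\phi^{t,\om}(r,W)\le1+2L+|p|-p\cdot W(r)+hr,\qquad r\in[1,\ell].
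\]
Together with \eqref{tail} and Lemma \ref{dual}(ii) for $p'=p$, this gives
\[
\E\big[e^{-\phi^{t,\om}(r,W)}|Y(r)|^2\big]\le M_1,\qquad r\in[1,\ell],
\]
where $M_1$ does not depend on $\ell$. By \eqref{CS}, every control of finite cost with $x=y$ satisfies $\E[e^{\phi^{t,\om}(r,W)}|X(r)|^2]\ge1/M_1$ on $[1,\ell]$. Its cost is therefore at least $c(\ell-1)/M_1$, where $c>0$ depends only on $f$. For large $\ell$ this contradicts (i), and the claim is proved.

Now concatenate paths satisfying \eqref{drop} until a given horizon $T'$ is passed. Cutting the last piece at $T'$ costs an amount bounded independently of $T'$, by \eqref{crude}. Hence $\alpha_K(T',p)+hT'\le-T'/\ell+M$. Therefore $a(p)+H(p)\le-1/\ell<0$.
\end{proof}

For the remaining implication we need a deterministic estimate. Let $w\in\Omega$, $\Gamma\in\Lip_K$ and $\ell,\rho>0$. Write $\Delta_jw=w((j+1)\ell)-w(j\ell)$, and set
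\begin{equation}\label{pi}
\begin{gathered}
\xi_j=w(j\ell)-\Gamma(j\ell),\qquad\rho_j=\max\{\rho,|\xi_0|,\dots,|\xi_j|\},\qquad\pi_j=\frac{2L\xi_j}{\rho_j},\\
o_j=K\ell+\max_{0\le r\le\ell}|w(j\ell+r)-w(j\ell)|.
\end{gathered}
\end{equation}
Note that $|\pi_j|\le2L$, and that $\pi_j$ depends only on the two paths up to time $j\ell$.

\begin{lemma}\label{path}
For every $N\ge0$,
\[
L\|w-\Gamma\|_{N\ell}\le2L\rho+\sum_{j<N}\Big[\pi_j\cdot(\Delta_jw-\Delta_j\Gamma)+\frac{2L}\rho o_j^2\Big].
\]
\end{lemma}

\begin{proof}
Let $G_j=L(\rho_j+|\xi_j|^2/\rho_j)$. If $\rho_{j+1}>\rho_j$, then $G_{j+1}=2L|\xi_{j+1}|$. So in all cases
\[
G_{j+1}\le L\Big(\rho_j+\frac{|\xi_{j+1}|^2}{\rho_j}\Big)\le G_j+\pi_j\cdot(\xi_{j+1}-\xi_j)+\frac L\rho o_j^2.
\]
Sum over $j$, and use $G_0=L\rho$ and $G_N\ge L\rho_N$. Finally, $\|w-\Gamma\|_{N\ell}\le\rho_N+\max_{j<N}o_j$, and $o_j\le\rho+o_j^2/\rho$.
\end{proof}

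\begin{proof}[Proof that {\rm(iii)} implies {\rm(ii)}]
{\it Step 1. Finitely many gains.} Let $|p_0|\le2L$. Choose $h\in\R$ and $\delta,K>0$ such that
\[
H(p_0)<h-\delta,\qquad\lim_{T\to\infty}\frac{\alpha_K(T,p_0)}T<-h-2\delta.
\]
One pair $(P,\Theta)$ satisfies \eqref{I} at $(p,h-\delta)$ for all $p$ in an open ball centered at $p_0$, of radius at most $\delta/K$. Cover $\{|p|\le2L\}$ by finitely many such balls $U_i$, with data $p_i,h_i,\delta_i,K_i,\Theta_i$. From now on $K=\max_iK_i$. Let $\Psi_i$ be the fundamental matrix of \eqref{state} under $u=\Theta_iX$. By \eqref{decay}, we can fix $\ell$ so large that, for all $i$,
\begin{gather}
\E\big[e^{p\cdot W(\ell)-h_i\ell}|\Psi_i(\ell)x|^2\big]\le e^{-2}|x|^2,\qquad p\in U_i,\label{sys}\\
\alpha_{K_i}(\ell,p_i)+\delta_i\ell+L+1<-h_i\ell.\label{wt}
\end{gather}
Fix a sequence dense in $\Lip_{K_i}$ for $\|\cdot\|_\ell$. By \eqref{wt} and (H2)(b), for all large $t$ and all $\om$, some member $\g$ of this sequence satisfies
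\[
\phi^{t,\om}(\ell,\g)-p_i\cdot\g(\ell)+\delta_i\ell\le-h_i\ell.
\]
Let $\g_i^{t,\om}$ be the first such member. It is Borel in $\om$, and
\begin{equation}\label{seg}
\phi^{t,\om}(\ell,\g_i^{t,\om})\le p\cdot\g_i^{t,\om}(\ell)-h_i\ell,\qquad p\in U_i.
\end{equation}
Define $o_j$ by \eqref{pi} with $w=W$. The variable $o_0$ has Gaussian tails, and $\Psi_i(\ell)$ has all moments. By \eqref{sys} and dominated convergence, we can fix $\rho$ so large that
\begin{equation}\label{contr}
\E\big[e^{p\cdot W(\ell)-h_i\ell+2Lo_0^2/\rho}|\Psi_i(\ell)x|^2\big]\le e^{-1}|x|^2,\qquad p\in U_i.
\end{equation}

{\it Step 2. The guide.} Fix an integer $N$ with $e^{L+2L\rho-N}\le\frac14$, and put $T_*=N\ell$. Given $\om$ and a large $t$, we construct a path $\Gamma$ and a control on $[0,T_*]$. Suppose that $\Gamma$ is known up to time $j\ell$. Compute $\pi_j$ from \eqref{pi} with $w=W$, and let $i_j$ be the first index with $\pi_j\in U_{i_j}$. On $[j\ell,(j+1)\ell)$ use the feedback $u=\Theta_{i_j}X$, and extend $\Gamma$ by the segment
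\[
\g_{i_j}^{\,t+j\ell,\ \om\otimes_t\Gamma}.
\]
Adding the inequalities \eqref{seg} gives
\[
\phi^{t,\om}(T_*,\Gamma)\le\sum_{j<N}\big(\pi_j\cdot\Delta_j\Gamma-h_{i_j}\ell\big).
\]
Let $T\ge(1+K)T_*$ and $t\ge t_T$. On $\{\|W\|_{T_*}\le T\}$ we apply (H2)(b) and Lemma \ref{path}. The increments of $\Gamma$ cancel, and we obtain
\begin{equation}\label{dom}
\phi^{t,\om}(T_*,W)\le L+2L\rho+\sum_{j<N}\Big[\pi_j\cdot\Delta_jW-h_{i_j}\ell+\frac{2L}\rho o_j^2\Big].
\end{equation}
The variables $\pi_j$, $i_j$ and $X(j\ell)$ are $\mathcal F_{j\ell}$-measurable. Successive conditioning with \eqref{contr} therefore yields
\[
\E\big[e^{\phi^{t,\om}(T_*,W)}|X(T_*)|^2;\ \|W\|_{T_*}\le T\big]\le e^{L+2L\rho-N}|x|^2\le\tfrac14|x|^2.
\]
By \eqref{crude} and the usual moment estimates, every adapted gain with values in $\{0\}\cup\{\Theta_i\}$ satisfies
\begin{equation}\label{mom}
\E\sup_{r\le T'}e^{2\phi^{t,\om}(r,W)}|X(r)|^4\le M_{T'}|x|^4,\qquad T'>0,
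\end{equation}
uniformly in $(t,\om)$ and in the gain. So we can fix $T$ so large that the event $\{\|W\|_{T_*}>T\}$ contributes at most $\frac14|x|^2$. Hence there is a $t_*$, which we take to be a multiple of $T_*$, such that
\begin{equation}\label{half}
\E\big[e^{\phi^{t,\om}(T_*,W)}|X(T_*)|^2\big]\le\tfrac12|x|^2,\qquad t\ge t_*,\quad\om\in\Omega.
\end{equation}

{\it Step 3. The feedback.} Put $\Theta=0$ before $t_*$. At each later multiple of $T_*$, restart the construction of Step 2 from the observed past. This defines a Borel nonanticipative gain of the required form. From any $(t,\om)$, apply \eqref{mom} up to the first restart, \eqref{half} on each complete period, and \eqref{mom} on the last incomplete period. This gives (ii) with $\e=(\ln2)/T_*$.
\end{proof}

\section{Some Explicit Criteria}

We first return to the coefficients of the BSDE. Stability of every frozen system does not in general imply stability of a time-varying one; the classical remedy is to assume slow variation \cite{Des}. Under (H2), neither slow variation nor a common Lyapunov matrix is needed.

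\begin{theorem}\label{frozen}
Let {\rm(H1)--(H2)} hold, and let $\mathcal C\subset\R\times\R^d$ be compact. Suppose that, for each $(t,\om)$, the process $e^{\phi^{t,\om}(\cdot,W)}$ has the form \eqref{mu} with a progressively measurable $\mathcal C$-valued pair $(E(\cdot),F(\cdot))$. If \eqref{I} holds for every constant pair in $\mathcal C$, then the system is weighted $L^2$-stabilizable for $\mu$.
\end{theorem}

\begin{proof}
We may assume that $H$ is real-valued. By continuity, there is an $\e>0$ with $E+\frac12|F|^2\ge H(-F)+\e$ on $\mathcal C$. Fix $p$. By Corollary \ref{cont}, there is a $K>0$ with $H(-F)+K|F+p|\ge H(p)$ on $\mathcal C$.

Fix $T\ge1$ and $(t,\om)$. Put $v=K(F+p)/|F+p|$, with $v=0$ where $F+p=0$. Under an equivalent measure, $\widetilde W=W-\int_0^\cdot v\,ds$ is a Brownian motion on $[0,T]$, and
\[
\phi^{t,\om}(T,W)-p\cdot W(T)\le-(H(p)+\e)T-\int_0^T(F+p)\cdot d\widetilde W.
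\]
With positive probability, both $\|\widetilde W\|_T$ and the absolute value of the last integral are at most $M\sqrt T$, where $M$ does not depend on $(T,t,\om)$. Take one such sample and let $\g=\int_0^\cdot v\,ds\in\Lip_K$. For large $t$, (H2)(b) lets us replace $W$ by $\g$ at a cost of order $\sqrt T$. Thus $\alpha_K(T,p)\le-(H(p)+\e)T+M\sqrt T$. Hence $a(p)+H(p)\le-\e$, and Theorem \ref{main} applies.
\end{proof}

For instance, the weight hypotheses hold for $\phi=g(s,W(s))$ whenever $g\in C^{1,2}$ is Lipschitz and $\Delta g$ is bounded. The set $\mathcal C$ is then the closure of the range of $(-g_s-\frac12\Delta g-\frac12|Dg|^2,-Dg)$.

Next we compute $\Lambda$ for homogeneous Markovian weights. These include all weights formed from finitely many exponential ones by sums, products, powers, maxima and minima. Recall that $(\tau,p)$ belongs to the subdifferential $D^-g(s,w)$ if
\[
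g(s+r,w+v)\ge g(s,w)+\tau r+p\cdot v+o(|r|+|v|).
\]

\begin{theorem}\label{HJ}
Let {\rm(H1)} hold. Let $g:[0,\infty)\times\R^d\to\R$ be Lipschitz and positively homogeneous of degree one, and let $\phi(s,\om)-g(s,\om(s))$ be bounded. Then {\rm(H2)} holds, and
\[
\Lambda=\sup\big\{\tau+H(p)\bigm|(\tau,p)\in D^-g(s,w),\ s>0,\ w\in\R^d\big\}.
\]
Thus the system is weighted $L^2$-stabilizable for $\mu$ if and only if, for some $\e>0$, the inequality $-g_s-H(Dg)\ge\e$ holds in the viscosity sense.
\end{theorem}

\begin{proof}
Hypothesis (H2) is immediate. By Lemma \ref{aprop}, a bounded change of $\phi$ does not affect $a$. So we may assume that $\phi(s,\om)=g(s,\om(s))$, and also that $H$ is real-valued.

Let $(\tau,p)\in D^-g(s,w)$ with $s>0$. By homogeneity,
\[
g(\theta s+T,\theta w+v)-g(\theta s,\theta w)\ge\tau T+p\cdot v-o(1),\qquad\theta\to\infty,
\]
uniformly for $|v|\le KT$. Hence $a(p)\ge\tau$.

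For the reverse inequality we use a mean value argument of Clarke--Ledyaev type \cite{CL}. Let $\tau<a(p)$ and $\eta\in(0,1)$. For each $K$ there is a point $(t,w)$ with
\[
g(t+1,w+v)-g(t,w)-p\cdot v>\tau,\qquad|v|\le K.
\]
On $(0,1]\times\{|v|\le K\}$, minimize
\[
G(r,v)=g(t+r,w+v)-g(t,w)-p\cdot v-(\tau-\eta)r+\frac{\eta|v|^2}K+\frac\delta r.
\]
For small $\delta>0$ we have $G(\sqrt\delta,0)<\eta$. On $\{r=1\}$ we have $G>\eta$. On $\{|v|=K\}$ we have $G\ge\eta K-M$, with $M$ independent of $K$. So for large $K$ the minimum is attained at an interior point $(r,v)$. At that point,
\[
\big(\tau-\eta+\delta r^{-2},\ p-2\eta v/K\big)\in D^-g(t+r,w+v).
\]
Let $\eta\to0$ and use the continuity of $H$. The supremum in the statement is then at least $\tau+H(p)$, which completes the proof.
\end{proof}

\begin{example}
Let $d=2$ and $\mu(s)=\exp(-\lambda s+|W_1(s)|-|W_2(s)|)$. By Theorem \ref{HJ}, a system is stabilizable for $\mu$ if and only if
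\[
\lambda>\max\{H(p)\mid|p_1|\le1,\ |p_2|=1\}.
\]
For the scalar system $dX=u\cdot dW$ we have $H(p)=-\frac12|p|^2$, so the critical rate is $-\frac12$. Testing only the four gradients of the exponent would give $-1$. Testing their convex hull would give $0$.

For the same system with $d=1$, take $\phi=\frac s3-\sqrt{4+W(s)^2}$. Theorem \ref{HJ} gives $\Lambda=\frac13-\frac12<0$. However, at $W(s)=0$ the frozen coefficients satisfy $H(-F)-E-\frac12F^2=\frac1{12}>0$. So the condition of Theorem \ref{frozen} is not necessary.
\end{example}

\begin{example}
Let $d=1$ and $\phi=-\lambda s+p_0W(s)+c\max_{r\le s}W(r)$. If $\delta\ge0$ is the distance of $\om(t)$ from its running maximum, then
\[
\phi^{t,\om}(T,\g)=-\lambda T+p_0\g(T)+c\Big(\max_{[0,T]}\g-\delta\Big)^+.
\]
In \eqref{a}, the worst past has $\delta=0$ if $c\ge0$, and $\delta\ge KT$ if $c<0$. It follows that $a=-\lambda$ on $[p_0,p_0+c^+]$, and $a=-\infty$ elsewhere. The criterion is $\lambda>\max_{[p_0,p_0+c^+]}H$.
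\end{example}

\begin{example}\label{slow}
Let $E(s,\om)$ and $F(s,\om)$ be bounded, Borel and nonanticipative. Suppose that they are Lipschitz in $s$, with $|\dot E|+|\dot F|\le\e(s)$ for a bounded deterministic function $\e(s)\to0$. Their dependence on $\om$ is otherwise arbitrary. Integration by parts defines \eqref{mu} for every path, and (H2) holds. Let $\mathcal C$ be the set of limit points of $(E,F)(s_j,\om_j)$ with $s_j\to\infty$. Then
\[
\alpha_K(T,p)=T\max_{(E,F)\in\mathcal C}\big[-E-\tfrac12|F|^2-K|F+p|\big].
\]
Here the frozen test on $\mathcal C$ is both necessary and sufficient.
\end{example}

\begin{example}
Hypothesis (H2)(b) cannot be dropped from Theorem \ref{main} or Theorem \ref{frozen}. Let $d=1$, $B=D=0$, and
\[
A=\begin{pmatrix}-1&2\\2&-1\end{pmatrix},\qquad C=\delta\begin{pmatrix}0&2\\-2&0\end{pmatrix}.
\]
Take $E=0$, and let $F(s)$ alternate between $1/\delta$ and $-1/\delta$ on intervals of length $\theta$. Condition (H2)(a) holds. Both matrices $A-FC$ are triangular with diagonal entries $-1$. Since $C^\top PC=O(\delta^2)$, both frozen pairs satisfy \eqref{I} for small $\delta$. The choice $\dot\g=K\operatorname{sgn}(F+p)$ shows that $a\equiv-\infty$, so (iii) holds too.

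On the other hand, $\E[\mu X]$ solves $\dot x=(A-F(s)C)x$. The monodromy matrix of this equation is $I+2\theta A+O(\theta^2)$. It has an eigenvalue greater than one for small $\theta$, because $A$ has the eigenvalue $1$. Since $\E[\mu|X|^2]\ge|\E[\mu X]|^2$, the cost is infinite for some $x$.
\end{example}

\section{An Extension}

We now ask only that the cost be finite from one initial pair $(0,x)$. This can be a weaker requirement, because it allows the weight to be enlarged. We need an additional hypothesis on the system.

\medskip
{\bf(H3)} The function $H$ is real-valued, and \eqref{II} has a positive definite solution whenever $h<H(p)$.
\medskip

For $n=1$, this holds as soon as $H\not\equiv-\infty$. Here is a sufficient condition in any dimension.

\begin{proposition}
Suppose that $\bigcap_k\ker D_k=\{0\}$. Suppose also that, for every $\Theta$, the matrices $A+B\Theta$ and $C_k+D_k\Theta$ have no common invariant subspace other than $\{0\}$ and $\R^n$. Then {\rm(H3)} holds.
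\end{proposition}

\begin{proof}
For very negative $h$ we have $q_{I,p,h}\ge0$. So $H$ is real-valued, by the proof of Corollary \ref{cont}. Let $h<H(p)$, and suppose that no $P>0$ has $q_{P,p,h}>0$. By separation, there is a nonzero $\Sigma\ge0$ with $\mathcal M(\Sigma)\le0$, where $\mathcal M$ is the map from Lemma \ref{alt}.

Let $\mathcal S$ be the range of $\Sigma_{11}$. Write $\Sigma$ as a sum of matrices $zz^\top$, where $z$ is either $(x_j,\Theta x_j)$, for a basis $\{x_j\}$ of $\mathcal S$ and a fixed $\Theta$, or of the form $(0,u)$. For $y\perp\mathcal S$ we have $\la\mathcal M(\Sigma)y,y\ra=\sum_{z,k}\la y,\si_k(z)\ra^2$. Hence all $\si_k(z)$ lie in $\mathcal S$, and $\mathcal M(\Sigma)y=0$. The latter equation reads $\sum_j\la y,b(x_j,\Theta x_j)\ra x_j=0$. So $\mathcal S$ is invariant under $A+B\Theta$ and all $C_k+D_k\Theta$.

If $\mathcal S=\{0\}$, the condition on the $D_k$ gives $\Sigma=0$, a contradiction. If $\mathcal S=\R^n$, let $P$ solve \eqref{II} at $(p,H(p))$. Then $0\ge\tr(P\mathcal M(\Sigma))\ge(H(p)-h)\tr(P\Sigma_{11})>0$, again a contradiction.
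\end{proof}

\begin{theorem}\label{single}
Let {\rm(H1)}, {\rm(H2)(a)}, \eqref{global} and {\rm(H3)} hold, and let $x\ne0$. The following are equivalent.

{\rm(i)} For some $\e>0$ and some control, $\E\int_0^\infty e^{\e s}\mu(s)f(X,u)\,ds<\infty$, where $X(0)=x$.

{\rm(ii)} There is a weight $\nu\ge\mu$ that satisfies {\rm(H2)} and the criterion {\rm(iii)} of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Theorem \ref{main}(ii) shows that (ii) implies (i). Conversely, assume (i) with $3\e$ in place of $\e$, and put $\bar\phi=\phi+2\e s$.

{\it Step 1. A deterministic game.} Let $\mathbb B=\{|p|\le2L\}$. Choose $K$ such that $|H(p)-H(p')|\le\e+K|p-p'|_\infty$ on $\mathbb B$, and let $\mathcal V=\{\pm Ke_1,\dots,\pm Ke_d\}$. Let $\om\oplus_kv$ be the path that follows $\om$ up to time $k$ and then moves with velocity $v$. For integers $0\le k<N$, define $\psi^N_N=\bar\phi(N,\cdot)$ and
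\[
\psi^N_k(\om)=\max\Big\{\bar\phi(k,\om),\ \min_{p\in\mathbb B}\max_{v\in\mathcal V}\big[\psi^N_{k+1}(\om\oplus_kv)-p\cdot v+H(p)\big]\Big\}.
\]
By backward induction, $\psi_k^N$ is Borel, is nondecreasing in $N$, and satisfies \eqref{global} with $s=k$. From this bound and (H2)(a),
\begin{equation}\label{time}
|\psi^N_{k+1}(\om\oplus_k0)-\psi^N_k(\om)|\le M.
\end{equation}
Throughout the proof, constants do not depend on $k$ or $N$.

Let $p^*$ attain the minimum above. Given $p\in\mathbb B$, choose $v\in\mathcal V$ with $(p-p^*)\cdot v=K|p-p^*|_\infty$. This shows that
\begin{equation}\label{super}
\min_{v\in\mathcal V}\big[\psi^N_{k+1}(\om\oplus_kv)-p\cdot v\big]+H(p)\le\psi^N_k(\om)+\e,\qquad p\in\mathbb B.
\end{equation}

{\it Step 2. The numbers $\psi_0^N$ are bounded.} By (H3) and Lemma \ref{dual}, we can cover $\mathbb B$ by finitely many open balls $U_i$, with centers $p_i\in\mathbb B$ and radii at most $\e/(2K)$, and attach to each a dual system \eqref{Y} on the whole of $\R^n$. As in \eqref{sys} and \eqref{contr}, we can do this, and choose an integer $\ell$ and a number $\rho$, so that the $i$-th dual system satisfies
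\begin{equation}\label{dcontr}
\E\big[e^{-p\cdot W(\ell)+(H(p_i)-\e/2)\ell+2Lo_0^2/\rho}|Y(\ell)|^2\big]\le|y|^2,\qquad p\in U_i.
\end{equation}

Construct a guide $\Gamma$ and a process $Y$ with $Y(0)=x$ as follows. At time $j\ell$, compute $\pi_j$ from \eqref{pi} with $w=W$, and let $i_j$ be the first index with $-\pi_j\in U_{i_j}$. On the next interval of length $\ell$, let $Y$ follow the dual system with index $i_j$. At each integer $k<N$ in this interval, let $\Gamma$ take the first velocity $v\in\mathcal V$ that maximizes $\psi^N_{k+1}(\Gamma\oplus_kv)-p_{i_j}\cdot v$. After time $N$, keep $\Gamma$ constant.

Let $\tau\le N$ be the first integer with $\psi^N_\tau(\Gamma)=\bar\phi(\tau,\Gamma)$, and put $\kappa=\lfloor\tau/\ell\rfloor$. The guide on $[j\ell,(j+1)\ell]$ is $\mathcal F_{j\ell}$-measurable, so $\kappa\ell$ is a stopping time. For $k<\tau$, the recursion gives
\[
\psi^N_{k+1}(\Gamma)-p_{i_j}\cdot v+H(p_{i_j})\ge\psi^N_k(\Gamma).
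\]
Since $\tau-\kappa\ell<\ell$, we also have $\bar\phi(\kappa\ell,\Gamma)\ge\psi^N_{\kappa\ell}(\Gamma)-M$, by \eqref{global}, \eqref{crude} and \eqref{time}. Hence
\[
\bar\phi(\kappa\ell,\Gamma)\ge\psi^N_0-M-\sum_{j<\kappa}\big[\pi_j\cdot\Delta_j\Gamma+(H(p_{i_j})+\e/2)\ell\big].
\]
Put $\chi(s)=\phi(s,W)+3\e s$. By \eqref{global} and Lemma \ref{path},
\[
-\chi(\kappa\ell)\le M-\psi_0^N+\sum_{j<\kappa}\Big[\pi_j\cdot\Delta_jW+(H(p_{i_j})-\e/2)\ell+\frac{2L}\rho o_j^2\Big].
\]
Now \eqref{dcontr} and optional stopping give $\E[e^{-\chi(\kappa\ell)}|Y(\kappa\ell)|^2]\le Me^{-\psi_0^N}|x|^2$. By (H2)(a), the same bound holds at the times $\kappa\ell+r$, $0\le r\le1$.

Identity \eqref{pair} holds for each of the dual systems, so \eqref{CS} remains valid for this $Y$. Apply it at $\kappa\ell+r$ and integrate over $r\in[0,1]$:
\[
|x|^4\le Me^{-\psi_0^N}|x|^2\,\E\int_0^\infty e^{\chi(s)}|X(s)|^2ds.
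\]
The last expectation is finite by (i). Hence $\sup_N\psi_0^N<\infty$.

{\it Step 3. The majorant.} By Step 2, \eqref{global} and \eqref{time}, the limits $\psi_k=\lim_N\psi_k^N$ are finite. They satisfy \eqref{global} and \eqref{time}. They also satisfy \eqref{super}, because $\mathcal V$ is finite. Define
\[
\psi(s,\om)=\psi_{\lceil s\rceil}(\om\oplus_s0)-2\e s+M_0.
\]
This function satisfies (H2), with the same $L$. For large $M_0$ it dominates $\phi$, by (H2)(a) and $\psi_k\ge\bar\phi(k,\cdot)$. Iterating \eqref{super} shows that the function $a$ associated with $\nu=e^\psi$ satisfies $a+H\le-\e$ on $\mathbb B$. Outside $\mathbb B$ it equals $-\infty$, by Lemma \ref{aprop}. This proves (ii).
\end{proof}

\section{Conclusions}

For constant linear systems and weights satisfying (H2), uniform weighted $L^2$-stabilizability separates into two independent computations: a family of Lyapunov inequalities for the system, and a deterministic path problem for the weight. The resulting criterion is exact, and its proof constructs a stabilizing feedback. Two cases are not settled here. One is that of weights sensitive to the noise on a fixed time scale, such as those driven by a stationary factor. The other is the problem at a single initial pair when (H3) fails.

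\end{document}
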